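# Sharp sparsity conditions for high-dimensional additive hazards regression with covariate measurement errors and rare events

Claude

*Autonomous unpublished manuscript*

**Abstract** We study confidence intervals for one coefficient of a high-dimensional additive hazards model with mismeasured covariates. Suppose that $d$ events are expected among $n$ subjects, that the errors have scale $\sigma$, and that their covariance is learned from replicates on $m$ subjects, with $m=n$ if it is known. We construct a bias corrected estimator that permits normal inference when $\sigma^2s\log p=o\{\max(\sqrt m,m/d)\}$. Here $s$ is the smaller of the sparsities of the regression vector and the projection direction. With rare events, $s$ can therefore exceed the number of events and be nearly linear in $n$. If the convex hull of the covariate support contains a cube, nonnegativity of the hazard bounds the $\ell_1$-norm of the regression vector. No sparsity is then needed as soon as $\sigma^2d\log p=o(m)$. Moments of order slightly above four suffice. Matching lower bounds determine the minimax rate jointly in $(d,m,\sigma,s,p)$, with and without the $\ell_1$ bound.

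**Keywords** Bias correction · Confidence interval · Error-in-variable · High dimensions · Minimax rate · Rare events

## 1 Introduction

Large cohort studies record many noisy covariates, while often only a small fraction of the subjects fail during follow-up. The measurement errors are typically assessed on a subsample. Such a study has three sample sizes: the cohort size, the number of events and the size of the reliability subsample. We determine how these limit the complexity of a model in which a single coefficient can be inferred.

For accurately measured covariates, debiased estimators were introduced by Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) showed that root-$n$ intervals in linear regression generally require sparsity $O(\sqrt n/\log p)$. Under Gaussian designs, this restriction can be placed on either the regression vector or the relevant row of the precision matrix (Javanmard and Montanari 2018; Bellec and Zhang 2022; Bradic et al. 2022). Bradic et al. (2019) obtained a counterpart under approximate sparsity.

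Closest to our rates is the semi-supervised result of Chen and Zhang (2023). With $n$ labelled vectors among $N$ and an $s$-sparse precision row, they attain $n^{-1/2}+s\log p/\sqrt{nN}$ and prove a lower bound of order $n^{-1/2}$. In our problem the failures play a role similar to their labelled observations.

For linear models with errors in variables, Belloni et al. (2017) constructed confidence bands, and Li et al. (2021) treated finitely many mismeasured covariates. Cui et al. (2024) tested one mismeasured covariate with known error variance, allowing one of the two nuisance vectors to be dense.

In the additive hazards model of Lin and Ying (1994), corrected scores were developed in fixed dimension by Kulich and Lin (2000) and Yan and Yi (2016). Hou et al. (2023) studied high-dimensional inference without measurement errors. Wang et al. (2022) combined the two difficulties. Their Theorems 3–5 establish asymptotic normality for a known error covariance $V$ and sub-Gaussian coordinates, provided that
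$$\max(s_0,s_k)\max(L^4,|V|_{\max}^2)\log p=o(\sqrt n).\tag{1.1}$$
Here $s_0$ and $s_k$ are the sparsities of the regression vector and the projection direction, and $L$ is a high-probability bound on the covariates and errors. Their proofs treat the $\ell_1$-norms of both vectors as constants and do not track the event probability.

We improve this result in three respects. First, we replace (1.1) by
$$\sigma^2\min(s_0,s_k)\log p=o\{\max(\sqrt m,\ m/d)\},\tag{1.2}$$
allowing unknown $V$, heavy tails and a vanishing event probability. For instance, if $m=n$, $\sigma=1$ and $d=n^{1/10}$, the admissible sparsity is $o(n^{9/10}/\log p)$. Second, we show that for covariates such as genotype scores, nonnegativity of the hazard can replace sparsity altogether. Third, we prove matching lower bounds. The usual Gaussian least favourable models are unavailable here because they give negative hazards, so we hide a two-valued hazard behind exactly Gaussian surrogates. To our knowledge, the branch $m/d$ in (1.2), the sparsity-free intervals and these lower bounds are new.

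Section 2 introduces the model and the first-step estimators. Section 3 gives the confidence intervals and their optimality, and Sect. 4 discusses limitations. All proofs are in the Appendix.

## 2 Additive Hazards Regression

The failure time $T$ and the censoring time $C$ are independent given $Z\in\mathbb R^p$. Put $X=\min(T,C)$, $\Delta=I(T\le C)$, $N(t)=\Delta I(X\le t)$ and $Y(t)=I(X\ge t)$. On the study period $[0,\tau]$ the hazard is
$$\lambda(t\mid Z)=\lambda_0(t)+Z^\top\beta_0\ \ge 0 .$$
Time integrals are over $[0,\tau]$. With $y(t)=EY(t)$ and $\bar z(t)=E\{Y(t)Z\}/y(t)$, define
$$B=E\int Y(Z-\bar z)^{\otimes2}dt,\qquad b=E\int (Z-\bar z)\,dN=B\beta_0 .$$
The event probability is $\pi=EN(\tau)>0$, and $d=n\pi$.

We observe $(X_i,\Delta_i,W_i)$ for $i\le n$, where $W_i=Z_i+U_i$. For the *calibrated* subjects $i\le m$ we also observe a matrix $V_i$. The tuples $(T_i,C_i,Z_i,U_i,V_i)$ are independent and identically distributed, with
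$$E(U_i\mid T_i,C_i,Z_i)=0,\qquad E(V_i-U_i^{\otimes2}\mid T_i,C_i,Z_i)=0.\tag{2.1}$$
This covers the following designs.

- **(a)** The error covariance $V$ is known, $V_i=V$ and $m=n$.
- **(b)** A replicate $W_i'=Z_i+U_i'$ is available for $i\le m$, and $V_i=(W_i-W_i')^{\otimes2}/2$. Given $(T_i,C_i,Z_i)$, the two errors are centred, uncorrelated and have equal covariances.
- **(c)** $Z_i$ is observed for $i\le m$, and $V_i=(W_i-Z_i)^{\otimes2}$.

Let $\sigma\ge1$ be a known bound on the error scale, which may grow with $n$. Let $f\in(0,1/2]$ be the fraction of the data reserved for the first step. Set
$$m_*=\frac m{\sigma^4},\quad d_*=\min\Big(\frac d{\sigma^2},m_*\Big),\quad \varepsilon_1=\sqrt{\frac{\log p}{fd_*}},\quad \varepsilon_2=\sqrt{\frac{\log p}{fm_*}} .$$
Write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for $L_q$-norms. We use the following conditions.

**A1** $y(\tau)\ge\tau_0>0$.

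**A2** For some $r\in(4,6]$ and all unit vectors $u,v$,
$$\|v^\top(Z-EZ)\|_r\le K,\quad \|v^\top U\|_r\le K\sigma,\quad E\{|v^\top U|^3\mid N(\tau)=1\}\le (K\sigma)^3,\quad \|u^\top V_1v\|_{r/2}\le K^2\sigma^2 .$$

**A3** The smallest eigenvalue of $B$ is at least $\zeta>0$.

**A4** $p\to\infty$, $fd\to\infty$ and $\varepsilon_2\to0$.

Some conclusions use one further condition.

**A5** $|\beta_0|_1\le K_1\pi$.

The quantities $\tau,\tau_0,r,K,\zeta,K_1$ are fixed. The symbol $\lesssim$ hides factors depending only on them and on the tuning constant $c_0$ below. Limits are taken along arbitrary sequences of laws satisfying the conditions, so the results are uniform. Condition A4 allows $d$ to be much smaller than $\log p$.

**Proposition 1** *Under A1–A3, $|\beta_0|_2\lesssim\pi$. If the closed convex hull of the support of $Z$ contains $EZ+[-c,c]^p$ for a fixed $c>0$, then A5 holds for some $K_1$.*

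The support condition is met by binary covariates or genotype scores when every pattern is possible and the frequencies stay away from zero and one.

Consider a set $I$ of $n_I$ subjects whose calibrated part $I^\circ$ has size $m_I$. Let $\overline W(t)=\sum_{I^\circ}Y_i(t)W_i/\sum_{I^\circ}Y_i(t)$ and
$$D_I=\frac1{m_I}\sum_{i\in I^\circ}\int Y_i\{(W_i-\overline W)^{\otimes2}-V_i\}dt,\qquad b_I=\frac1{n_I}\sum_{i\in I}\int(W_i-\overline W)\,dN_i .$$
Both are set to zero if nobody in $I^\circ$ is at risk at $\tau$. In design (a), $D_I\beta-b_I$ is the corrected score of Wang et al. (2022) up to a term of order $1/n_I$. Only the covariates of failures and calibrated subjects enter, as in a case-cohort study.

We estimate both $\beta_0=B^{-1}b$ and the projection direction $u_0=B^{-1}e_k$, where $e_k$ is the $k$-th basis vector. Put $\eta=1/(2\tau K^2)$ and $\rho=1-\eta\zeta$. Since $B\preceq\tau K^2I$, we have $\rho\in[1/2,1)$, and $I-\eta B$ has operator norm at most $\rho$. Let $J$ be the least integer with $\rho^J\le\varepsilon_2$.

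A set of *share* $w$ consists of $\lfloor wm\rfloor$ calibrated and $\lfloor w(n-m)\rfloor$ other subjects. We form the following disjoint sets without looking at the data.

- One set has share $f/4$. Twice its event proportion is denoted by $\bar\pi$.
- For $j\le J$, there are two batches $\mathcal P_j$ and $\mathcal Q_j$. Each consists of $L_j$ blocks of share $f/(4j^3L_j)$, where $L_j$ is the least odd integer above $8j\log p$.
- The remaining subjects form the evaluation set $\mathcal E$, which contains at least a fraction $1-f$ of each type.

For $\xi\in\{b,e_k,0\}$, let $G_{\mathcal P}(x;\xi)$ be the coordinatewise median of $D_Ix-\xi_I$ over the blocks $I$ of the batch $\mathcal P$. Here $\xi_I=b_I$ if $\xi=b$, and $\xi_I=\xi$ otherwise. Let $S_\delta$ denote coordinatewise soft thresholding. Starting from $x^{(J)}=0$, compute
$$x^{(j-1)}=S_{j^2\delta}\{x^{(j)}-\eta G_{\mathcal P_j}(x^{(j)};\xi)\},\qquad j=J,\dots,1,\tag{2.2}$$
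and then
$$q_1=S_\delta\{-\eta G_{\mathcal Q_1}(x^{(0)};\xi)\},\qquad q_j=S_{j^2\rho^{j-1}\delta}\{q_{j-1}-\eta G_{\mathcal Q_j}(q_{j-1};0)\},\quad 2\le j\le J.\tag{2.3}$$
The output is $\hat x=x^{(0)}+\sum_jq_j$. We denote it by $\hat\beta$ when $(\xi,\delta)=(b,c_0\bar\pi\varepsilon_1)$, and by $\hat u$ when $(\xi,\delta)=(e_k,c_0\varepsilon_2)$.

Recursion (2.2) is iterative soft thresholding (Daubechies et al. 2004) with median-of-means gradients (see Lugosi and Mendelson 2019). Recursion (2.3) is a thresholded version of the stochastic Neumann series used by Agarwal et al. (2017). It makes the population residual small in every coordinate, even for a dense target. Following Zhang and Zhang (2014), we measure sparsity by $\Theta(x,\delta)=\sum_l\min(|x_l|,\delta)$.

**Theorem 1** *Assume A1–A4, and let $c_0$ be a sufficiently large constant. With probability tending to one, $\pi\le\bar\pi\le3\pi$ and, for both $(\hat x,x^*,R)=(\hat\beta,\beta_0,\pi)$ and $(\hat u,u_0,1)$ with the corresponding $\delta$,*
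$$|\hat x-x^*|_1\lesssim\Theta(x^*,\delta),\qquad |\hat x-x^*|_2^2\lesssim\min\{R^2,\delta\,\Theta(x^*,\delta)\},\qquad |B(\hat x-x^*)|_\infty\lesssim\delta .$$

## 3 Hypothesis Test and Confidence Interval

### 3.1 Inference for One Parameter

The bias corrected estimator of $\beta_{0k}$ is
$$\tilde\beta_k=\hat\beta_k+\hat u^\top(b_{\mathcal E}-D_{\mathcal E}\hat\beta).\tag{3.1}$$
Let $s_0=\max(1,|\beta_0|_0)$, $s_k=|u_0|_0$ and $s=\min(s_0,s_k)$. Our $s_k$ exceeds that of Wang et al. (2022) by one.

Put $F(t)=EN(t)$, $dA=dF/y$, $\widetilde W_i=W_i-\bar z$ and $H_i=\int Y_i(\widetilde W_i^{\otimes2}-V_i)dt$. Define
$$a_i=\int u^\top\widetilde W_i\,dN_i,\qquad g_i=\int Y_i\,u^\top\widetilde W_i\,dA+u^\top H_iv,\qquad \psi_i(u,v)=\frac{a_i}{n_{\mathcal E}}-\frac{I(i\le m)g_i}{m_{\mathcal E}} .$$
For fixed $(u,v)$, let $\mathbb S(u,v)=\sum_{i\in\mathcal E}(\psi_i-E\psi_i)$ and let $\varsigma(u,v)$ be its standard deviation. Write $\varsigma=\varsigma(\hat u,\hat\beta)$.

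**Theorem 2** *Under the assumptions of Theorem 1,*
$$\tilde\beta_k-\beta_{0k}=\mathbb S(\hat u,\hat\beta)+R_n+o_P(\pi/\sqrt{d_*}),$$
*where, with probability tending to one, $\varsigma\lesssim\pi/\sqrt{d_*}$ and*
$$|R_n|\lesssim\pi\varepsilon_2\min(s\varepsilon_1,\sqrt s).$$
*Under A5, $|R_n|\lesssim\pi\varepsilon_2\min(s\varepsilon_1,1)$. Hence, for fixed $f$, the error is $O_P\{r_n(s)\}$, and it is $O_P\{r_n'(s)\}$ under A5, where*
$$r_n(s)=\frac{\pi}{\sqrt{d_*}}+\pi\sqrt{\frac{s\log p}{m_*}}\min\Big(1,\sqrt{\frac{s\log p}{d_*}}\Big),$$
$$r_n'(s)=\frac{\pi}{\sqrt{d_*}}+\pi\sqrt{\frac{\log p}{m_*}}\min\Big(1,s\sqrt{\frac{\log p}{d_*}}\Big).$$

The estimator uses neither $s_0$ nor $s_k$, and it does not need to know whether A5 holds.

To estimate $\varsigma$, let $\bar N$ be the average of the $N_i$ over $\mathcal E$, and let $\hat y$ be the average of the $Y_i$ over $\mathcal E^\circ$. Obtain $\hat\psi_i$ from $\psi_i(\hat u,\hat\beta)$ by replacing $\bar z$ with $\overline W$ and $dA$ with $d\hat A=d\bar N/\hat y$. Centre the $\hat\psi_i$ separately among calibrated and uncalibrated subjects, and let $\hat\varsigma^2$ be the resulting sum of squares.

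**Theorem 3** *In addition to the assumptions of Theorem 1, suppose that*
$$\sigma^2s\log p=o\{f\max(\sqrt m,m/d)\},\qquad\text{or that A5 holds and}\quad\sigma^2d\log p=o(fm).\tag{3.2}$$

*(i) We have $\hat\varsigma=\varsigma+o_P(\pi/\sqrt{d_*})$. For every fixed $\kappa>0$, the interval*
$$\tilde\beta_k\pm z_{1-\alpha/2}\max(\hat\varsigma,\kappa\bar\pi/\sqrt{d_*})$$
*has asymptotic coverage at least $1-\alpha$ and length $O_P(\pi/\sqrt{d_*})$.*

*(ii) If $\varsigma\gtrsim\pi/\sqrt{d_*}$ with probability tending to one, then $(\tilde\beta_k-\beta_{0k})/\hat\varsigma\to N(0,1)$ in distribution.*

*(iii) Suppose that $\varsigma(u,\beta_0)\gtrsim\pi|u|_2/\sqrt{d_*}$ for all $u$. Then the requirement in (ii) is met if $d_*=o(m_*)$, or $s_0\varepsilon_2^2=o(1)$, or A5 holds. If moreover $s_k\varepsilon_2^2=o(1)$, then $\varsigma/\varsigma(u_0,\beta_0)\to1$ in probability.*

Part (i) needs no lower bound on the variance, and inverting its interval gives a test of $H_0:\beta_{0k}=\theta_0$. By Proposition 1, the second alternative in (3.2) gives intervals of parametric length with both $\beta_0$ and $u_0$ dense.

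In design (a), $n_{\mathcal E}\psi_i(u_0,\beta_0)$ is the influence function of the estimator of Wang et al. (2022). Letting $f\to0$ slowly therefore recovers their limiting variance in the last case of (iii).

### 3.2 Inference under Componentwise Conditions

Conditions A2 and A3 concern all directions. Wang et al. (2022) instead use componentwise tails, restricted eigenvalues and bounded $\ell_1$-norms. The improvement also holds in that setting, with a different first step.

Use one batch of share $f/2$, cut into $L'$ equal blocks, where $L'$ is the least odd integer above $16\log p$. Let $\tilde D$ and $\tilde b$ be the entrywise medians of $D_I$ and $b_I$. Let $\hat\beta$ and $\hat u$ be Dantzig selectors (Candès and Tao 2007), minimizing $|x|_1$ subject to
$$|\tilde Dx-\tilde b|_\infty\le c_0\bar\pi\varepsilon_1\qquad\text{and}\qquad|\tilde Dx-e_k|_\infty\le c_0\varepsilon_2,$$
respectively.

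Say that $\mathrm{RE}(M,S)$ holds if $v^\top Mv\ge\zeta|v|_2^2$ whenever $|v_{S^c}|_1\le3|v_S|_1$. Conditions C3 and C4 of Wang et al. (2022) are $\mathrm{RE}(B,\operatorname{supp}\beta_0)$ and $\mathrm{RE}(B_{-k,-k},\operatorname{supp}u_0\setminus\{k\})$.

**Theorem 4** *Assume A1, A4 and A5, and assume A2 for coordinate vectors only. Suppose that $Bu_0=e_k$ for some $u_0$ with $|u_0|_1\le K_1$. Let $s$ be $s_0$ under C3, $s_k$ under C4, their minimum under both, and $\infty$ under neither. For large $c_0$, Theorem 2 (with its bound under A5) and Theorem 3(i)–(ii) hold. If C3 and C4 hold and $s_0\varepsilon_1+s_k\varepsilon_2\to0$, then $\varsigma=\varsigma(u_0,\beta_0)+o_P(\pi/\sqrt{d_*})$.*

### 3.3 Optimality

Fix design (a) or (b). Let $\mathcal F(s)$ be the class of laws that have event probability $\pi$, satisfy A1–A3, and have $\max(s_0,s_k)\le s$. Thus the lower bound holds even when both vectors are sparse. Estimators may use all the observations, including both replicates in design (b).

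**Theorem 5** *Let $\tau=1$ and $\tau_0=1/2$. Let $K,K_1$ be large and $\zeta$ small absolute constants, and fix $\gamma,\alpha\in(0,1/2)$. Suppose that $\pi\le1/2$, $d_*\ge1$, $s\ge3$ and*
$$s\le p^\gamma,\qquad s\log p\le m_* .\tag{3.3}$$
*There is $c>0$, depending only on $\gamma$ and $\alpha$, such that for all large $p$,*
$$\inf_{\check\beta_k}\sup_{\mathcal F(s)}P\{|\check\beta_k-\beta_{0k}|\ge c\,r_n(s)\}\ge1/3 .$$
*Every interval with coverage $1-\alpha$ over $\mathcal F(s)$ has maximal expected length at least $c\,r_n(s)$.*

*If the class is further restricted by A5, both statements hold with $r_n'(s)$. In that case (3.3) is required only for $s^\circ=\min\{s,3+\lfloor\sqrt{d_*/\log p}\rfloor\}$.*

Theorems 2 and 5 identify the minimax rates. In the range (3.3), and under A4, the rate $\pi/\sqrt{d_*}$ is attainable if and only if $\sigma^2s\log p=O\{\max(\sqrt m,m/d)\}$. Under A5 without sparsity, take $p\ge n^{1+c}$ for some $c>0$. The rate is then attainable if and only if $\sigma^2d\log p=O(m)$.

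## 4 Discussion

The number of events limits the precision of an estimated coefficient, but it does not cap the admissible sparsity. That cap is set by the information about $B$. When events are few, the regression vector is small, and a cruder inverse of $B$ suffices.

Our results have three limitations. The tuning constants depend on the constants in the conditions, and we report no numerical study of their choice. The least favourable errors satisfy (2.1) with constant covariance but are not independent of $Z$, so we do not claim the lower bound for the subclass of independent errors. Finally, known structure in $V$, such as diagonality, may allow a smaller reliability subsample.

## Appendix: Proof of Theorems

All statistics are invariant to a shift of $Z$, and the shift can be absorbed in $\lambda_0$. We therefore take $EZ=0$, so that $|\bar z(t)|_2\le K/\tau_0$. The letter $c$ denotes a generic constant, and $\ell=\log p$.

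**Proof of Proposition 1** Put $\chi(t)=\{Z-\bar z(t)\}^\top\beta_0$. Then $\lambda(t\mid Z)=A'(t)+\chi(t)$, where $A'=E(Y\lambda)/y\ge0$ and $A(\tau)\le\pi/\tau_0$. Nonnegativity of the hazard gives $|\chi|\le\lambda+A'$, so $\int EY|\chi|\,dt\le2\pi$. By the Cauchy–Schwarz inequality,
$$\zeta^2|\beta_0|_2^4\le\Big(\int EY\chi^2dt\Big)^2\le2\pi\int EY|\chi|^3dt\lesssim\pi|\beta_0|_2^3 .$$
This proves the first claim.

The inequality $\lambda_0(t)+z^\top\beta_0\ge0$ extends to the closed convex hull of the support. Taking $z=-c\,\mathrm{sign}(\beta_0)$ gives $c|\beta_0|_1\le\lambda_0(t)=A'(t)-\bar z(t)^\top\beta_0$. Integration over $[0,\tau]$ proves the second claim. □

It follows that
$$E\{|v^\top Z|^3N(\tau)\}=\int E\{Y|v^\top Z|^3(A'+\chi)\}dt\lesssim\pi|v|_2^3 .$$
With $\Gamma_i(v)=\sup_t|v^\top\widetilde W_i(t)|$, A2 then yields
$$\|\Gamma_i(v)\|_r\lesssim\sigma|v|_2,\qquad E\{\Gamma_i(v)^jN_i(\tau)\}\lesssim\pi(\sigma|v|_2)^j\ \ (1\le j\le3),\qquad \|u^\top H_iv\|_{r/2}\lesssim\sigma^2|u|_2|v|_2 .\tag{A.1}$$
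By (2.1), $EH_i=B$, $Ea_i=u^\top b$ and $E\{Y_i(t)\widetilde W_i(t)\}=0$.

For independent and identically distributed pairs $(\omega_i,X_i)$ we also have
$$E\sup_t\Big|\frac1{n'}\sum_{i\le n'}\big[\omega_iI(X_i\ge t)-E\omega_iI(X_i\ge t)\big]\Big|^2\le\frac{16E\omega_1^2}{n'} ,\tag{A.2}$$
and likewise with $I(X_i\le t)$. To see this, symmetrize, sort the $X_i$ and apply Doob's inequality conditionally.

**Lemma 1** *For fixed $u,v$, uniformly as $m_I\to\infty$,*
$$u^\top(D_I-B)v=O_P\Big(\frac{\sigma^2|u|_2|v|_2}{\sqrt{m_I}}\Big),\qquad u^\top(b_I-b)=O_P\Big\{\sigma|u|_2\Big(\sqrt{\frac\pi{n_I}}+\frac\pi{\sqrt{m_I}}\Big)\Big\}.$$
*Uniformly over fixed $|u|_2\lesssim1$ and $|v|_2\lesssim\pi$,*
$$u^\top\{b_{\mathcal E}-b-(D_{\mathcal E}-B)v\}=\mathbb S(u,v)+O_P(\pi/\sqrt{d_*m}).\tag{A.3}$$

*Proof* Define $\hat y$ and $\bar N$ from $I$, and put $\Xi=m_I^{-1}\sum_{I^\circ}Y_i\widetilde W_i$, so that $\overline W-\bar z=\Xi/\hat y$. By (A.2) and Markov's inequality,
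$$\sup_t|\hat y-y|=O_P(m_I^{-1/2}),\qquad\sup_t|v^\top\Xi|=O_P(\sigma|v|_2m_I^{-1/2}),\qquad\bar N(\tau)=O_P(\pi).$$
On the event $\hat y(\tau)\ge\tau_0/2$, whose probability tends to one,
$$D_I=\frac1{m_I}\sum_{I^\circ}H_i-\int\frac{\Xi^{\otimes2}}{\hat y}dt,\qquad u^\top b_I=\frac1{n_I}\sum_Ia_i-\int\frac{u^\top\Xi}{\hat y}d\bar N .$$
The first two claims follow from (A.1) and Chebyshev's inequality.

For $I=\mathcal E$, the remainder in (A.3) equals
$$\int\frac{(u^\top\Xi)(v^\top\Xi)}{\hat y}dt-\int u^\top\Xi\Big(\frac1{\hat y}-\frac1y\Big)d\bar N-\int\frac{u^\top\Xi}{y}d(\bar N-F).$$
The first two integrals are $O_P(\sigma^2\pi/m)$. The third is the average, over $i\in\mathcal E^\circ$ and $j\in\mathcal E$, of
$$k_{ij}=\int y^{-1}Y_i\,u^\top\widetilde W_i\,d(N_j-F).$$
For $i\ne j$, this kernel has conditional mean zero given either subject, and $Ek_{ij}^2\lesssim\sigma^2\pi$. Also $E|k_{ii}|\lesssim\sigma\pi$. The third integral is therefore $O_P\{\sigma\sqrt{\pi/(mn)}+\sigma\pi/n\}$. All these terms are $O_P(\pi/\sqrt{d_*m})$. □

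**Proof of Theorem 1** Chebyshev's inequality gives $\pi\le\bar\pi\le3\pi$ with probability $1-O\{1/(fd)\}$. We condition on such a value of $\bar\pi$.

A block in a batch with index $j$ has share of order $f/(j^4\ell)$. It contains at least $c\varepsilon_2^{-2}J^{-4}$ calibrated subjects, and this number diverges because $J\lesssim\log(1/\varepsilon_2)$. The input of each step is independent of the batch used in that step.

By Lemma 1, each coordinate in each block satisfies the bound below with conditional probability at least $7/8$. By Hoeffding's inequality, the median violates it with probability at most $e^{-9L_j/32}\le p^{-2j}$. Hence, with probability $1-O(1/p)$, at every step with batch index $j$,
$$|G(x;\xi)-(Bx-\xi)|_\infty\le c_1j^2\{\varepsilon_2|x|_2+\pi\varepsilon_1I(\xi=b)\},\tag{A.4}$$
where $c_1$ does not depend on $c_0$. The rest of the argument is deterministic.

For real $x,w,e$ with $|e|\le t/4$,
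$$|S_t(x+w+e)-x|\le\min(|x|,2t)+|w|I(|w|>t/2).\tag{A.5}$$
Indeed, if $|w|\le t/2$, the thresholded value lies between $0$ and $x$ and within $2t$ of $x$. The other case follows because $S_t$ is 1-Lipschitz.

*First recursion.* Write $E_j=|x^{(j)}-x^*|_2$ and $\Theta=\Theta(x^*,\delta)$, and recall that $|x^*|_2\lesssim R$. The argument of the threshold in (2.2) is $x^*+w+e$, where $w=(I-\eta B)(x^{(j)}-x^*)$.

Suppose that $E_j\le|x^*|_2/(1-\rho)$, as is true for $j=J$. For large $c_0$, (A.4) gives $|e|_\infty\le j^2\delta/4$. Then (A.5) yields
$$E_{j-1}\le\rho E_j+\min\{|x^*|_2,\ 2j^2\sqrt{\delta\Theta}\}.$$
By induction, $E_j\le|x^*|_2/(1-\rho)$ for all $j$. Iterating the second bound gives $E_0+E_1\lesssim\varepsilon_2|x^*|_2+\sqrt{\delta\Theta}$.

The first term is absorbed by the second. If $|x^*|_\infty\ge\delta$, then $\Theta\ge\delta\gtrsim\varepsilon_2|x^*|_2$. Otherwise $|x^*|_2^2\le\delta\Theta$. Thus $E_0+E_1\lesssim\sqrt{\delta\Theta}$. Summing (A.5) over coordinates in the last step gives
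$$|x^{(0)}-x^*|_1\le2\Theta+2E_1^2/\delta\lesssim\Theta .$$

*Second recursion.* Put $\delta_j=j^2\rho^{j-1}\delta$, $w_0=\eta B(x^*-x^{(0)})$ and $w_j=(I-\eta B)q_j$. Then $q_j=S_{\delta_j}(w_{j-1}+e^{(j)})$ for an error vector $e^{(j)}$.

Induction with (A.4), and with (A.5) at $x=0$, shows for large $c_0$ that
$$|e^{(j)}|_\infty\le\delta_j/4,\qquad|q_j|_2\le|w_{j-1}|_2\le\rho^{j-1}E_0,\qquad|q_j|_1\le2|w_{j-1}|_2^2/\delta_j .$$
Hence $\sum_j|q_j|_2\lesssim E_0$ and $\sum_j|q_j|_1\lesssim E_0^2/\delta\lesssim\Theta$. This proves the first two bounds. Finally,
$$\eta B(x^*-\hat x)=\sum_{j=1}^J(w_{j-1}-q_j)+w_J ,$$
whose maximum norm is at most $2\sum_j\delta_j+\rho^JE_0\lesssim\delta$. □

**Proof of Theorem 2** From (3.1),
$$\tilde\beta_k-\beta_{0k}=\hat u^\top\{b_{\mathcal E}-b-(D_{\mathcal E}-B)\hat\beta\}+R_n,\qquad R_n=(u_0-\hat u)^\top B(\hat\beta-\beta_0).$$
Condition on the training data and on the event of Theorem 1. Then (A.3) applies to the first term. By (A.1),
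$$\varsigma(u,v)\lesssim|u|_2\big(\pi/\sqrt{d_*}+|v|_2/\sqrt{m_*}\big),$$
which gives the bound on $\varsigma$.

Theorem 1 and Hölder's inequality give three bounds on $R_n$:
$$|R_n|\le|B(\hat u-u_0)|_\infty|\hat\beta-\beta_0|_1\lesssim\varepsilon_2\min(s_0\pi\varepsilon_1,|\beta_0|_1),$$
$$|R_n|\le|\hat u-u_0|_1|B(\hat\beta-\beta_0)|_\infty\lesssim s_k\pi\varepsilon_1\varepsilon_2,$$
$$|R_n|\lesssim|\hat u-u_0|_2|\hat\beta-\beta_0|_2\lesssim\sqrt{s_k}\,\pi\varepsilon_2 .$$
It remains to use $|\beta_0|_1\lesssim\sqrt{s_0}\,\pi$, or A5. □

**Proof of Theorem 3** We have
$$s\varepsilon_1\varepsilon_2\sqrt{d_*}=\frac{\sigma^2s\ell}{f\sqrt m},\qquad\varepsilon_2^2d_*\le\frac{\sigma^2d\ell}{fm}.$$
Thus (3.2) implies $R_n=o_P(\pi/\sqrt{d_*})$. By conditioning, it suffices to treat deterministic sequences $|u|_2\lesssim1$ and $|v|_2\lesssim\pi$.

Let $\nu=r/2\in(2,3]$ and $\psi_i^*=(\psi_i-E\psi_i)\sqrt{d_*}/\pi$. By (A.1), $E|a_i|^\nu\lesssim\pi\sigma^\nu$ and $E|g_i|^\nu\lesssim(\sigma^2\pi)^\nu$. Therefore
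$$\sum_{\mathcal E}E|\psi_i^*|^\nu\lesssim d^{1-\nu/2}+m^{1-\nu/2}\to0.\tag{A.6}$$
Along any subsequence on which $\varsigma\sqrt{d_*}/\pi$ converges, Lyapunov's theorem shows that $\sum\psi_i^*$ converges to a centred normal law with that standard deviation. If the limit is zero, use Chebyshev's inequality.

The von Bahr–Esseen inequality and (A.6) give $\sum(\psi_i^{*2}-E\psi_i^{*2})=o_P(1)$. Centring within the two groups changes $\sum\psi_i^{*2}$ by a nonnegative amount with expectation at most $2\max_iE\psi_i^{*2}=o(1)$. Centring is an orthogonal projection, so the claim about $\hat\varsigma$ follows once we show
$$\sum_{\mathcal E}(\hat\psi_i-\psi_i)^2=o_P(\pi^2/d_*).\tag{A.7}$$

We have $\sup_t|u^\top(\overline W-\bar z)|=O_P(\sigma/\sqrt m)$. Hence
$$n_{\mathcal E}^{-2}\sum(\hat a_i-a_i)^2=O_P\{\pi\sigma^2/(nm)\}=o_P(\pi^2/d_*).$$
For a bounded deterministic function $h$, use the decomposition
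$$d\hat A-dA=(\hat y^{-1}-y^{-1})d\bar N+y^{-1}d(\bar N-F).$$
Together with (A.2), it gives
$$\sup_t\Big|\int_0^th\,d(\hat A-A)\Big|=O_P\Big(\frac\pi{\sqrt m}+\frac\pi{\sqrt d}\Big)=o_P(\pi).$$
Apply this with $h=1$ and $h=u^\top\bar z$, and expand the quadratic term in $\hat g_i$. We obtain, uniformly in $i$,
$$|\hat g_i-g_i|\le o_P(\sigma)\{\pi\sigma+\pi\Gamma_i(u)+\Gamma_i(v)\}.$$
By (A.1), $m_{\mathcal E}^{-2}\sum_{\mathcal E^\circ}(\hat g_i-g_i)^2=o_P(\pi^2/m_*)$. This proves (A.7). Parts (i) and (ii) follow by Slutsky's theorem along subsequences.

For (iii), $(B\hat u)_k\to1$ implies $|\hat u|_2\gtrsim1$. By (A.1),
$$|\varsigma(\hat u,\hat\beta)-\varsigma(\hat u,\beta_0)|\lesssim|\hat\beta-\beta_0|_2/\sqrt{m_*}.$$
Theorem 1 bounds $|\hat\beta-\beta_0|_2^2/\pi^2$ by a multiple of $\min(1,s_0\varepsilon_1^2)$, and by a multiple of $\varepsilon_1$ under A5. Since $d_*/m_*=\varepsilon_2^2/\varepsilon_1^2\le1$, the difference is $o_P(\pi/\sqrt{d_*})$ in each of the three cases. Lastly,
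$$|\varsigma(\hat u,\beta_0)-\varsigma(u_0,\beta_0)|\lesssim\sqrt{s_k}\,\varepsilon_2\pi/\sqrt{d_*}. \qquad\square$$

**Proof of Theorem 4** By Minkowski's inequality, A2 holds with $\ell_1$-unit vectors. With A5 in place of Proposition 1, the bounds (A.1), Lemma 1 and the proof of Theorem 3(i)–(ii) hold with $|\cdot|_1$ replacing $|\cdot|_2$.

The median argument gives $|\tilde D-B|_{\max}\lesssim\varepsilon_2$ and $|\tilde b-b|_\infty\lesssim\pi\varepsilon_1$ with probability tending to one. For large $c_0$, the target $x^*\in\{\beta_0,u_0\}$ is then feasible. So $h=\hat x-x^*$ satisfies
$$|\hat x|_1\le|x^*|_1,\qquad|Bh|_\infty\lesssim\delta,\qquad|h_{S^c}|_1\le|h_S|_1,$$
where $S=\operatorname{supp}x^*$ and $\delta$ is the constraint level. In particular, $|R_n|\lesssim\pi\varepsilon_2$.

Under C3, combine $\zeta|h|_2^2\le|h|_1|Bh|_\infty$ with $|h|_1\le2\sqrt{s_0}|h|_2$. This gives $|\hat\beta-\beta_0|_1\lesssim s_0\pi\varepsilon_1$.

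Under C4, take $h=\hat u-u_0$ and note that $|h_k|=|u_0^\top Bh|\lesssim\varepsilon_2$. If $|h_k|>2|h_{S\setminus\{k\}}|_1$, then $|h|_1\le3|h_k|$. Otherwise $h_{-k}$ lies in the cone of C4 and $|B_{-k,-k}h_{-k}|_\infty\lesssim\varepsilon_2$. In both cases $|h|_1\lesssim s_k\varepsilon_2$.

Hölder's inequality now yields $|R_n|\lesssim s\pi\varepsilon_1\varepsilon_2$. The last claim follows from these $\ell_1$ bounds and the bilinearity of $u^\top H_iv$. □

The lower bound uses sparse mixtures in the manner of Ingster et al. (2010) and Cai and Guo (2017), together with the following identity.

**Lemma 2** *Let $\theta,\theta'$ be unit vectors orthogonal to a unit vector $w$, and let $\varrho=\theta^\top\theta'\ge0$. For $|a|\le1/4$, put $M=a(w\theta^\top+\theta w^\top)$, and define $M'$ likewise. Let $\mathcal L,\mathcal L'$ be the densities of $N(0,I+M)$ and $N(0,I+M')$ with respect to $N(0,I)$. If $Q\sim N(0,I)$ and $g$ is odd and Lipschitz, then*
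$$E\mathcal L\mathcal L'=(1-a^2\varrho)^{-1},\qquad\big|E\,\mathcal L\mathcal L'\,g\{\theta^\top(I+M)^{-1}Q\}\,g\{\theta'^\top(I+M')^{-1}Q\}\big|\le2\,\mathrm{Lip}(g)^2\varrho .$$

*Proof* The matrix $P=(I+M)^{-1}+(I+M')^{-1}-I$ is positive definite. Moreover,
$$(I+M')P(I+M)=I-M'M,\qquad M'M=a^2(\varrho ww^\top+\theta'\theta^\top).$$
Thus $\mathcal L\mathcal L'\,dN(0,I)$ equals $N(0,P^{-1})$ multiplied by $\det(I-M'M)^{-1/2}=(1-a^2\varrho)^{-1}$.

Under $N(0,P^{-1})$, the two arguments of $g$ have covariance $\theta^\top(I-M'M)^{-1}\theta'=\varrho/(1-a^2\varrho)$. For a Gaussian pair, the kernel in Hoeffding's covariance identity has constant sign, so applying $g$ to both variables multiplies the absolute covariance by at most $\mathrm{Lip}(g)^2$. Since $g$ is odd, the means vanish. □

**Proof of Theorem 5** Take $k=1$. For each of the two terms of $r_n(s)$, we construct two priors on $\mathcal F(s)$. Under each prior $\beta_{01}$ is constant, the two values differ by the order of that term, and the mixtures are arbitrarily close in total variation.

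Le Cam's argument then gives the estimation bound. Any valid interval contains both values with probability at least $1-2\alpha$ minus the total variation distance, which gives the length bound. Below, $\epsilon>0$ is a small constant.

*Step 1: admissible models.* Let $\theta\perp w$ be unit vectors, and let $a,\kappa\in[0,1/2]$. Put
$$M=w\theta^\top+\theta w^\top,\qquad\Sigma=I+aM .$$
Take $V=4\sigma^2I$ in design (a) and $V=4\sigma^2I-aM$ in design (b). Let $\mu$ satisfy $|\mu|_2\le1$ and $\mu^\top\Sigma^{-1}\mu=1$.

Let $x\sim N(0,\omega^2)$ with $E|x|=1$, so that $1<\omega^2<1.6$. Independently, draw
$$Z_\perp\sim N(0,\Sigma-\mu\mu^\top),\qquad U^{(1)}\sim N\{0,V/2-(\omega^2-1)\mu\mu^\top\},\qquad U^{(2)}\sim N(0,V/2).$$
Define
$$Z=\mu\operatorname{sgn}x+Z_\perp,\qquad U,U'=\mu(x-\operatorname{sgn}x)+U^{(1)}\pm U^{(2)} .$$
Then $\operatorname{sgn}x=\mu^\top\Sigma^{-1}Z$. Given $Z$, the errors $U$ and $U'$ are centred and uncorrelated, each with covariance $V$.

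Let $C=1$, and let the hazard be $h(1+\kappa\operatorname{sgn}x)>0$, so that $\beta_0=h\kappa\Sigma^{-1}\mu$. Choose $h$ to make the event probability equal to $\pi$. Then $2\pi/3\le h\le3\pi$.

Conditions (2.1), A1 and A2 hold. Among subjects at risk at time $t$, the covariance of $Z$ is $\Sigma-(1-v_t)\mu\mu^\top\succeq v_t\Sigma$, where $v_t=\operatorname{var}\{\operatorname{sgn}x\mid Y(t)=1\}\ge c$. Hence A3 holds. The matrix $B$ is block diagonal with respect to any coordinate set that supports $w,\theta,\mu$. If that set contains $1$, it therefore supports both $\beta_0$ and $u_0$.

Let $Q=(W+W')/2$ for a subject with a replicate, and $Q=W$ otherwise. The pair $(Q,x)$ is Gaussian, with
$$\operatorname{cov}(Q,x)=\omega^2\mu,\qquad\operatorname{cov}(Q)=\vartheta(I+a'M).$$
Here $\vartheta\in\{1+2\sigma^2,1+4\sigma^2\}$ and $|a'|\le a/(4\sigma^2)$. Crucially, $a'=0$ for uncalibrated subjects, since in design (b) the sum $\Sigma+V$ does not depend on $a$. A replicate adds only the independent vector $U^{(2)}$, with covariance $2\sigma^2\{I-aM/(4\sigma^2)\}$.

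Given $\operatorname{sgn}x=\pm1$, the outcome $O=(X,\Delta)$ is independent of $Q$ and has density $p_\pm=p_0(1\pm\varphi)$, where $p_0=(p_++p_-)/2$. The ratio $|\log(p_+/p_-)|$ is $O(\kappa)$ at a failure and equals $2h\kappa$ for a survivor. Thus, under $p_0$, $E\varphi=0$ and $E\varphi^2\le c\pi\kappa^2$.

The *sparse prior* takes $\theta=s'^{-1/2}1_S$, where $s'=s-2$ and $S$ is a uniformly chosen $s'$-subset of $\{3,\dots,p\}$. For two independent draws, comparison of the hypergeometric with the binomial distribution gives
$$E\exp(c\epsilon s'\ell\,\theta^\top\theta')\le\exp\{s'^2p^{c\epsilon}/(p-2)\}\to1,\tag{A.8}$$
provided that $c\epsilon<1-2\gamma$.

*Step 2: the case $d_*=d/\sigma^2$.* The null law has $\beta_0=0$, $Z\sim N(0,I)$, independent $N(0,4\sigma^2I)$ errors and outcome density $p_0$. It belongs to $\mathcal F(s)$.

For the alternative, take $w=e_1$, the sparse prior for $\theta$, and $\mu=\sqrt{1-a^2}\,\theta$. Then $\beta_{01}=-h\kappa a/\sqrt{1-a^2}$.

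The conditional variance of $x$ given $Q$ does not depend on $\theta$ and is bounded away from zero. Therefore
$$E(\operatorname{sgn}x\mid Q)=g\{\theta^\top(I+a'M)^{-1}Q/\sqrt\vartheta\}$$
for an odd function $g$ with $\mathrm{Lip}(g)\le c/\sigma$. The likelihood ratio of one subject is the Gaussian likelihood ratio multiplied by $1+\varphi(O)E(\operatorname{sgn}x\mid Q)$.

By Lemma 2 and $E\varphi=0$, the null expectation of the product of the full-sample likelihood ratios at $\theta$ and $\theta'$ is at most
$$\exp\{c\,\theta^\top\theta'(a^2m_*+\kappa^2d/\sigma^2)\}.\tag{A.9}$$
Choose $a^2=\epsilon s'\ell/m_*$ and $\kappa^2=\epsilon\min(1,s'\ell/d_*)$. By (A.8), the chi-squared divergence tends to zero, and $|\beta_{01}|$ has the order of the second term of $r_n(s)$.

For the first term, take $a=0$, $\mu=\theta=e_1$ and $\kappa^2=\epsilon/d_*$. The same calculation bounds the divergence by $e^{c\epsilon}-1$, while $\beta_{01}=h\kappa\asymp\pi/\sqrt{d_*}$.

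*Step 3: the case $d_*=m_*$.* Now $r_n(s)\asymp\pi(m_*^{-1/2}+s\ell/m_*)$. Take $\kappa=1/2$, $w=(e_2\pm e_1)/\sqrt2$, the sparse prior for $\theta$, and $\mu=te_2$ with $t=(e_2^\top\Sigma^{-1}e_2)^{-1/2}$. We have
$$\Sigma^{-1}=I+\frac{a^2(ww^\top+\theta\theta^\top)-aM}{1-a^2}.$$
So $t\asymp1$ depends on neither $\theta$ nor the sign, and $\beta_{01}=\pm h\kappa ta^2/\{2(1-a^2)\}$.

Reveal $x$ for every subject, which can only increase the total variation distance. The law of $(x,O)$ is the same under all hypotheses. Independently of it,
$$Q-\mu x\sim N(0,\Omega+\vartheta a'M),\qquad\Omega=\vartheta I-\omega^2\mu\mu^\top\succeq\sigma^2I .$$
Since $\Omega\theta=\vartheta\theta$, whitening by $\Omega$ produces the form in Lemma 2, with a coefficient of order at most $a/\sigma^2$. That coefficient is zero for uncalibrated subjects.

Compare each of the two mixtures with the common reference law obtained by deleting $M$ from these covariances and from that of $U^{(2)}$. Lemma 2 bounds the expected product of likelihood ratios by $\exp(c\,\theta^\top\theta'a^2m_*)$. With $a^2=\epsilon s'\ell/m_*$, both divergences vanish by (A.8), and the separation is of order $\pi s\ell/m_*$.

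For the first term, repeat the argument with $w=\pm e_2$, $\theta=e_1$ and $a^2=\epsilon/m_*$. Then $\beta_{01}=\mp h\kappa ta/(1-a^2)$, and both divergences are at most $e^{c\epsilon}-1$.

*Step 4: condition A5.* Apply the constructions with $s^\circ$ in place of $s$. The sparse alternatives satisfy $|\beta_0|_1\le c\pi\kappa\sqrt{s^\circ}$ in Step 2 and $|\beta_0|_1\le c\pi(1+a\sqrt{s^\circ})$ in Step 3.

If $\ell\le d_*$, then $s^\circ\sqrt{\ell/d_*}\le4$. Otherwise $s^\circ=3$. In either case $|\beta_0|_1\le c\pi$, and this bound also holds for the two-point constructions. Considering the same two cases shows that $r_n(s^\circ)\asymp r_n'(s)$. □

## References

Agarwal N, Bullins B, Hazan E (2017) Second-order stochastic optimization for machine learning in linear time. J Mach Learn Res 18(116):1–40

Bellec PC, Zhang C-H (2022) De-biasing the lasso with degrees-of-freedom adjustment. Bernoulli 28:713–743

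Belloni A, Chernozhukov V, Kaul A (2017) Confidence bands for coefficients in high dimensional linear models with error-in-variables. arXiv:1703.00469

Bradic J, Chernozhukov V, Newey WK, Zhu Y (2019) Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213

Bradic J, Fan J, Zhu Y (2022) Testability of high-dimensional linear models with nonsparse structures. Ann Stat 50:615–639

Cai TT, Guo Z (2017) Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann Stat 45:615–646

Candès EJ, Tao T (2007) The Dantzig selector: statistical estimation when p is much larger than n. Ann Stat 35:2313–2351

Chen K, Zhang Y (2023) Semi-supervised linear regression: enhancing efficiency and robustness in high dimensions. arXiv:2311.17685

Cui S, Guo X, Yang S, Zhang Z (2024) Double-estimation-friendly inference for high-dimensional measurement error models with non-sparse adaptability. arXiv:2409.16463

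Daubechies I, Defrise M, De Mol C (2004) An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Commun Pure Appl Math 57:1413–1457

Hou J, Bradic J, Xu R (2023) Treatment effect estimation under additive hazards models with high-dimensional confounding. J Am Stat Assoc 118:327–342

Ingster YI, Tsybakov AB, Verzelen N (2010) Detection boundary in sparse regression. Electron J Stat 4:1476–1526

Javanmard A, Montanari A (2014) Confidence intervals and hypothesis testing for high-dimensional regression. J Mach Learn Res 15:2869–2909

Javanmard A, Montanari A (2018) Debiasing the lasso: optimal sample size for Gaussian designs. Ann Stat 46:2593–2622

Kulich M, Lin DY (2000) Additive hazards regression with covariate measurement error. J Am Stat Assoc 95:238–248

Li M, Li R, Ma Y (2021) Inference in high dimensional linear measurement error models. J Multivar Anal 184:104759

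Lin DY, Ying Z (1994) Semiparametric analysis of the additive risk model. Biometrika 81:61–71

Lugosi G, Mendelson S (2019) Mean estimation and regression under heavy-tailed distributions: a survey. Found Comput Math 19:1145–1190

van de Geer S, Bühlmann P, Ritov Y, Dezeure R (2014) On asymptotically optimal confidence regions and tests for high-dimensional models. Ann Stat 42:1166–1202

Wang X, Huang J, Yin G, Huang J, Wu Y (2022) Double bias correction for high-dimensional sparse additive hazards regression with covariate measurement errors. Lifetime Data Anal. https://doi.org/10.1007/s10985-022-09568-2

Yan Y, Yi GY (2016) A class of functional methods for error-contaminated survival data under additive hazards models with replicate measurements. J Am Stat Assoc 111:684–695

Zhang C-H, Zhang SS (2014) Confidence intervals for low dimensional parameters in high dimensional linear models. J Roy Stat Soc B 76:217–242
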